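\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\qed}{\hfill\textit{Q.E.D.}\medskip}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\medskip\noindent Proof:\ }
\newcommand{\refitem}{\par\noindent\hangindent=20pt}

\title{A short proof of the uniqueness of dynamic Groves mechanisms under
Property A,\\ and a counterexample to the converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider stationary mechanisms in Markovian environments with open connected
Euclidean type spaces and equi-Lipschitz, regular total valuations. The main
theorem of Yoon (2020) states that an outcome efficient and periodic ex-post
incentive compatible mechanism is a dynamic Groves mechanism if and only if it
satisfies Property A, a condition on one-sided derivatives. We give a short
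proof of the `if' part, which adds up one inequality along line segments and
needs Property A only almost everywhere. We show that the `only if' part is
false, and that no condition on the total valuations alone characterizes
uniqueness.

\medskip\noindent
Keywords: Groves mechanism, dynamic mechanism design, payoff equivalence,
non-differentiable valuations
\end{abstract}

\section{Introduction}

A Groves mechanism makes truth-telling optimal by giving each player the whole
social welfare, less an amount that does not depend on his own type. Whether
other transfers can support efficient decisions depends on the domain of
valuations. In static environments, Green and Laffont (1977) have ruled them
out for unrestricted domains and Holmstr\"om (1979) for smoothly connected
domains, while Carbajal (2010) has treated non-smooth valuations by means of
one-sided derivatives. In dynamic environments, Cavallo (2008) has dealt with
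unrestricted domains, and Yoon (2020) has adapted Carbajal's analysis to
restricted ones.

Yoon considers stationary mechanisms, open connected type spaces, and total
valuations that are equi-Lipschitz and regular. His Theorem 2 states that an
outcome efficient and periodic ex-post incentive compatible mechanism is a
dynamic Groves mechanism if and only if it satisfies a condition called
Property A.\footnote{All references to this paper are to its arXiv version.}
The purpose of the present paper is to prove the sufficiency of Property A more
simply. We do not prove its necessity, because that half of the statement is
false.

Yoon's proof of sufficiency is an envelope argument carried out twice. It shows
that both the social welfare and the player's equilibrium payoff are
differentiable almost everywhere, matches their derivatives through two
auxiliary functions, and then invokes the constancy of Lipschitz functions
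whose derivative vanishes almost everywhere. We work instead with one
inequality: the non-Groves part of the transfer can differ between two types by
no more than the welfare lost when one imitates the other. We cut a line
segment into small steps, add up the losses, and average over parallel
segments. Neither the payoff nor the transfer is differentiated, and no
preliminary lemma or constancy theorem is needed. The analytic tools are
dominated convergence and one application of Rademacher's theorem, which
supplies the types at which Property A applies.

Several ingredients come from earlier work. The reduction to static
inequalities by consistent deviations is that of Yoon (2020), who draws on
Pavan \textit{et al.} (2014), Bergemann and Strack (2015), and Es\"o and
Szentes (2017). The comparison of the player's problem with the planner's goes
back to Holmstr\"om (1979), and the welfare loss is, up to sign, one of Yoon's
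two auxiliary functions. Adding incentive constraints along chains of types is
the method of Rochet (1987), Heydenreich \textit{et al.} (2009), and Kos and
Messner (2013).\footnote{See also Apt and Heering (2022) for an elementary
uniqueness proof for single-parameter mechanisms, and Carbajal and Ely (2013)
for the range of payoffs that non-differentiable valuations permit.} We average
over such chains so that an almost everywhere hypothesis can be used directly.

The next section sets out the model. Section 3 contains the proof, the
counterexample, and a corrected equivalence. Section 4 concludes, and the
appendix explains two points in the definitions.

\section{The Dynamic Groves Mechanism}

\noindent\textsl{2.1. The environment}
\medskip

The model is Yoon's. In each period $t=0,1,\ldots$, player
$i\in\{1,\ldots,n\}$ privately observes his type $\theta_i^t\in\Theta_i$, an
action $a^t\in A$ is taken, and he pays $z_i^t$. The sets $\Theta_i$ and $A$
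are Borel spaces, and $\Theta=\prod_i\Theta_i$. He maximizes the expectation of
$$\sum_{t=0}^\infty\delta^t\bigl(v_i(\theta_i^t,a^t)-z_i^t\bigr),$$
where $0\le\delta<1$ and $v_i$ is bounded and measurable. Types move according
to $\theta_i^{t+1}=k_i(\theta_i^t,a^t,\omega_i^{t+1})$, where $k_i$ is
measurable. The shocks $\omega_i^t$ are independent across players, independent
and identically distributed over time, and independent of the initial types.

\medskip
\noindent\textsl{2.2. The mechanisms}
\medskip

As in Yoon's theorem, mechanisms are direct and stationary. A mechanism thus
consists of measurable rules $a^*:\Theta\to A$ and $z_i:\Theta\to\mathbb R$,
applied to each period's reports. Under truth-telling from the profile
$\theta$, let $V_i(\theta)$ and $Z_i(\theta)$ be the expected discounted sums
of player $i$'s valuations and transfers, the latter assumed finite. Write
$$V_{-i}=\sum_{j\ne i}V_j,\qquad W=V_i+V_{-i},\qquad U_i=V_i-Z_i.$$
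The mechanism is \textit{outcome efficient} if, from every $\theta$, no policy
(possibly randomized and history-dependent) yields expected discounted welfare
above $W(\theta)$. It is \textit{periodic ex-post incentive compatible} if, at
every history and current type profile, truth-telling is each player's best
response to truth-telling by the others.

\head{Definition 1.} An outcome efficient mechanism is a dynamic Groves
mechanism if, for every $i$, the sum $Z_i(\theta)+V_{-i}(\theta)$ does not
depend on $\theta_i$.

\section{The Uniqueness Results}

Fix a player $i$ and the others' initial types $\theta_{-i}$, and drop
$\theta_{-i}$ from the notation. In a \textit{consistent deviation}, a player of
initial type $x$ reports in every period the type that he would have had if he
had started from $y$. His types $x^t$ and reports $y^t$ satisfy $x^0=x$,
$y^0=y$, and
$$a^t=a^*(y^t,\theta_{-i}^t),\qquad
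x^{t+1}=k_i(x^t,a^t,\omega_i^{t+1}),\qquad
y^{t+1}=k_i(y^t,a^t,\omega_i^{t+1}).$$
His \textit{total valuation} from this deviation is\footnote{Yoon writes it as
$V_i^C(x,\theta_{-i},a^*(y,\theta_{-i}))$; see also the appendix. A player who
does not observe his shocks can draw $y^{t+1}$ from its conditional
distribution given $(x^t,y^t,a^t,x^{t+1})$. This mixture of pure strategies
produces the same joint law.}
$$V_i^C(x,y)=E\Bigl[\sum_{t=0}^\infty\delta^t v_i(x^t,a^t)\Bigr].$$
This function is measurable, and $V_i^C(x,x)=V_i(x)$.

The reports, the actions and the others' types are exactly those of truthful
play from $y$. Hence player $i$ pays $Z_i(y)$ and the others' total valuation
is $V_{-i}(y)$. The actions also constitute a feasible policy from $x$. Thus
outcome efficiency and incentive compatibility give, respectively,
\begin{align}
W(x)&\ge V_i^C(x,y)+V_{-i}(y),\quad\text{with equality if }y=x,\label{eff}\\
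V_i(x)-Z_i(x)&\ge V_i^C(x,y)-Z_i(y).\label{ic}
\end{align}
The hypotheses of Yoon's theorem are as follows.

\head{Assumption 1.} For every $i$, the set $\Theta_i$ is an open connected
subset of a Euclidean space. The functions $V_i^C(\cdot,y)$, for all $y$ and
$\theta_{-i}$, have a common Lipschitz constant $L_i$ and are regular, that is,
they have one-sided derivatives at every point in every direction.

\medskip
Let $D^+(y;d)$ and $D^-(y;d)$ denote the limits of
$[V_i^C(y+\lambda d,y)-V_i^C(y,y)]/\lambda$ as $\lambda\downarrow0$ and
$\lambda\uparrow0$, respectively.

\head{Definition 2.} An outcome efficient mechanism satisfies Property A if,
for every $i$, every $\theta_{-i}$, and every $y\in\Theta_i$ at which $W$ is
differentiable,
\begin{equation}
D^-(y;d)\le D^+(y;d)\quad\text{for all directions }d.\label{A}
\end{equation}

\head{Theorem 1.} \textit{Under Assumption 1, an outcome efficient and periodic
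ex-post incentive compatible mechanism that satisfies Property A is a dynamic
Groves mechanism. It is enough that, for every $i$ and $\theta_{-i}$, condition
\eqref{A} holds for almost every $y$.}

\pf We must show that $\Phi=Z_i+V_{-i}$ is constant on $\Theta_i$. Let
$$R(x,y)=W(x)-V_i^C(x,y)-V_{-i}(y)$$
be the welfare lost when $x$ imitates $y$. By \eqref{eff}, $W$ is a pointwise
maximum of $L_i$-Lipschitz functions and so is $L_i$-Lipschitz. Hence
$R(\cdot,y)$ is non-negative, $2L_i$-Lipschitz, and zero at $y$. Rearranging
\eqref{ic}, we get
\begin{equation}
\Phi(x)-\Phi(y)\le R(x,y)\le 2L_i\|x-y\|.\label{key}
\end{equation}
In particular, $\Phi$ is continuous.

Fix $d$ and put $r_m(y)=mR(y+d/m,y)$, with $r_m(y)=0$ if
$y+d/m\notin\Theta_i$. Then $0\le r_m\le2L_i\|d\|$. By Rademacher's
theorem,\footnote{A Lipschitz function on an open subset of a Euclidean space
is differentiable Lebesgue almost everywhere. See Section 3.1 of Evans and
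Gariepy (1992).} $W$ is differentiable at almost every $y$. At such a point, as
$m\to\infty$,
$$r_m(y)\le mR(y+d/m,y)+mR(y-d/m,y)\longrightarrow D^-(y;d)-D^+(y;d),$$
since the two terms $\pm\nabla W(y)\cdot d$ cancel. By \eqref{A}, $r_m\to0$
almost everywhere.

Let $B\subseteq\Theta_i$ be an open ball and $B_d=\{y\in B:y+d\in B\}$. For
$y\in B_d$, cut the segment from $y$ to $y+d$ into $m$ equal steps and add up
\eqref{key}. With $u^+=\max\{u,0\}$, this gives
$$[\Phi(y+d)-\Phi(y)]^+\le\frac1m\sum_{j=0}^{m-1}r_m(y+jd/m).$$
Each translate $B_d+jd/m$ lies in $B$, so
$$\int_{B_d}[\Phi(y+d)-\Phi(y)]^+\,dy\le\int_B r_m(y)\,dy\longrightarrow0$$
by dominated convergence. By continuity, $\Phi(y+d)\le\Phi(y)$ throughout the
open set $B_d$. As $d$ is arbitrary, $\Phi$ is constant on $B$. As $\Theta_i$
is connected, $\Phi$ is constant on $\Theta_i$. \qed

We turn to the converse. The chains in this proof are straight, but incentive
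constraints can be added along any path. Transfers may therefore be pinned down
by paths that never move in a direction in which a kink is costly.

\head{Theorem 2.} \textit{For every $\delta\in(0,1)$ there are two one-player
environments that satisfy Assumption 1 and have the same types, the same
actions, the same unique outcome efficient decision rule, and the same
functions $V^C$ and $W$, such that:}
\begin{itemize}
\item[(i)] \textit{$W$ is differentiable everywhere and \eqref{A} fails at
every type;}
\item[(ii)] \textit{in the first environment, outcome efficient and periodic
ex-post incentive compatible mechanisms exist, and all of them are dynamic
Groves mechanisms;}
\item[(iii)] \textit{in the second, some such mechanism is not a dynamic Groves
mechanism.}
\end{itemize}

\pf We omit the player's subscript. With one player $V_{-i}=0$, so the Groves
condition says that $Z$ is constant. Let
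$\Theta=\{x\in\mathbb R^2:1<\|x\|<2\}$, let $A$ be its closure, and write
$a\wedge x=a_1x_2-a_2x_1$.

In the first environment, let
$$v(x,a)=-\|x-a\|^2-(a\wedge x)^+,\qquad k(x,a,\omega)=(x_1,-x_2).$$
Since $v\le0$, with equality exactly when $a=x$, the only efficient rule is
$a^*(x)=x$, and $W=0$. Reflecting both the type and the report preserves their
distance and reverses the sign of $y\wedge x$. Summing over even and odd
periods,
\begin{equation}
V^C(x,y)=-\frac{\|x-y\|^2}{1-\delta}
-\frac{(y\wedge x)^++\delta\,(x\wedge y)^+}{1-\delta^2}.\label{VC}
\end{equation}
This expression is concave in $x\in\mathbb R^2$, hence regular, and it is
Lipschitz on $\{\|x\|\le2\}$ uniformly in $y$. So Assumption 1 holds. Moreover,
$$D^-(y;d)-D^+(y;d)=\frac{|y\wedge d|}{1-\delta},$$
which is positive unless $d$ is parallel to $y$. This proves (i).

The transfer $z=0$ is incentive compatible. Let $z$ be any incentive compatible
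transfer. Reports do not affect future types, so a single misreport gives
\begin{equation}
z(x)-z(y)\le\|x-y\|^2+(y\wedge x)^+.\label{one}
\end{equation}
Join any $y$ to any $x$ by a path $\gamma:[0,1]\to\Theta$ whose radius and
polar angle are affine in the parameter, and which turns clockwise through an
angle in $[0,2\pi)$. For $m\ge2$, the points $y_j=\gamma(j/m)$ satisfy
$y_j\wedge y_{j+1}\le0$ and $\|y_{j+1}-y_j\|\le(1+4\pi)/m$. Adding up
\eqref{one} along these points, we get
$$z(x)-z(y)\le(1+4\pi)^2/m\longrightarrow0.$$
As $x$ and $y$ are arbitrary, $z$ is constant, and so is $Z$. This proves (ii).

In the second environment, let the one-period valuation $\tilde v(x,a)$ be the
right-hand side of \eqref{VC} with $a$ in place of $y$. Let
$k(x,a,\omega)=\omega$, with $\omega$ uniform on $\Theta$. Again $a^*(x)=x$ is
the only efficient rule, and $W=0$. A consistent deviation is truthful from
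period 1 on, so the total valuation is again \eqref{VC}. Take
$z(x)=\delta x_1^2/\|x\|^2$. If $x$ and $y$ have polar angles $\alpha$ and
$\beta$, then
$$|z(x)-z(y)|=\delta\,|\sin(\alpha+\beta)\sin(\alpha-\beta)|
\le\delta\,|y\wedge x|\le-\tilde v(x,y).$$
Thus truth-telling maximizes the payoff in each period. Since reports do not
affect future types, the mechanism is incentive compatible. But $Z$ equals $z$
plus a constant, so $Z$ is not constant. This proves (iii). \qed

Parts (i) and (ii) refute the necessity of Property A, whether it is read as a
claim about a single mechanism or about the uniqueness of the whole class. The
almost everywhere version is refuted too.\footnote{For Property A as stated,
one dimension and two actions suffice. Take $\Theta=(-1,1)$, $A=\{0,1\}$,
$v(x,a)=-a|x|$, $k(x,a,\omega)=\omega$, and let $a^*(x)=1$ only at $x=0$. Then
$W=0$ and \eqref{A} fails exactly at $0$. Property A is violated, yet Theorem 1
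gives uniqueness.} Part (iii) shows that no other condition on
$(\Theta,A,\delta,a^*,V_i^C,V_{-i},W)$ can be both necessary and sufficient for
uniqueness, since the two environments share all of these data.

The gap in Yoon's proof of necessity is the inference that his auxiliary
function $\psi_i$ is differentiable at zero whenever $W$ and $U_i$ are
differentiable at $y$. Up to a constant,
$\psi_i(\lambda)=V_i^C(y+\lambda d,y)-U_i(y+\lambda d)$, and the first term may
have a kink. What the inference requires is the \textit{envelope formula}: for
every $i$ and $\theta_{-i}$, we have $D^+(y;d)=\nabla U_i(y)\cdot d$ for all
$d$ wherever $U_i$ is differentiable. Adding this formula restores an
equivalence.

\head{Corollary 1.} \textit{Under Assumption 1, an outcome efficient and
periodic ex-post incentive compatible mechanism satisfies Property A if and
only if it is a dynamic Groves mechanism and satisfies the envelope formula.}

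\pf In a dynamic Groves mechanism, $W-U_i$ is constant on $\Theta_i$, so $W$
and $U_i$ have the same points of differentiability and the same gradients.
Under Property A, the mechanism is a dynamic Groves mechanism by Theorem 1,
whose proof shows that $\nabla W(y)\cdot d-D^+(y;d)=\lim_m r_m(y)=0$ at each
such point. Conversely, the envelope formula makes $D^+(y;\cdot)$ linear at
each such point, so $D^-(y;d)=-D^+(y;-d)=D^+(y;d)$. \qed

\section{Conclusion}

For stationary mechanisms on open connected type spaces with equi-Lipschitz and
regular total valuations, we have derived the uniqueness of dynamic Groves
mechanisms from Property A by adding up welfare losses. We have also shown that
Property A is not necessary. A condition that characterizes uniqueness must use
more about the environment than the total valuations from consistent
deviations, and we leave open the problem of finding a tractable one.

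\section*{\centering Appendix}

Two definitions in Yoon (2020) admit a second reading. In each case we have
adopted the reading that his proofs use. The following one-player examples,
with $0<\delta<1$, show that sufficiency would fail under the other.

\head{The law of motion in a consistent deviation:} The recursion printed
before Yoon's definition of $V_i^C$ updates the true type with
$a^*(x^t,\theta_{-i}^t)$ rather than with the action taken. This makes no
difference when transitions do not depend on actions, as in Theorem 2. In
general, his proofs treat $V_i^C$ as the deviator's actual total valuation,
which is how we have defined it.

To see that this is needed, let $\Theta=(0,1)\times(-1,1)$, $A=[0,1]$,
$v(x,a)=x_2$, and $k(x,a,\omega)=(\omega,-|x_1-a|)$, with $\omega$ uniform on
$(0,1)$. Then $a^*(x)=x_1$. The printed recursion would give $V^C(x,y)=x_2$,
which satisfies Assumption 1 and Property A. With the transfer
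$z(y)=\delta y_1$, reports $y^t$ yield the payoff
$$x_2^0-\delta\,E\Bigl[\sum_{t=0}^\infty\delta^t
\bigl(|x_1^t-y_1^t|+y_1^t\bigr)\Bigr],$$
which truth-telling maximizes term by term. Yet $Z$ is not constant.

\head{Ex-post incentive compatibility:} Yoon's text requires truth-telling to
be a best response, as we do, while his appendix writes out only the
constraints for one-period deviations. For bounded transfers, which include
those constructed in Theorem 2, the two agree by the unimprovability principle.
Without some restriction on transfers, the one-period constraints are too weak.
Let $\Theta=A=\mathbb R$, $v=0$, $k(x,a,\omega)=(x-a)/\delta$, and
$a^*(x)=z(x)=x$. Reporting $y$ once and the truth afterwards costs
$y+(x-y)=x$, so all one-period constraints hold. Here $V^C=0$ and yet $Z(x)=x$.
Truth-telling is not a best response, since a type $x>0$ gains by reporting $0$
forever.

\section*{\centering REFERENCES}

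\refitem Apt, K. R. and Heering, J. (2022), ``Characterization of incentive
compatible single-parameter mechanisms revisited,'' \textit{Journal of
Mechanism and Institution Design} 7, arXiv:2212.02344.

\refitem Bergemann, D. and Strack, P. (2015), ``Dynamic revenue maximization: A
continuous time approach,'' \textit{Journal of Economic Theory} 159, 819--853.

\refitem Carbajal, J. C. (2010), ``On the uniqueness of Groves mechanisms and
the payoff equivalence principle,'' \textit{Games and Economic Behavior} 68,
763--772.

\refitem Carbajal, J. C. and Ely, J. C. (2013), ``Mechanism design without
revenue equivalence,'' \textit{Journal of Economic Theory} 148, 104--133.

\refitem Cavallo, R. (2008), ``Efficiency and redistribution in dynamic
mechanism design,'' \textit{Proceedings of the 9th ACM Conference on Electronic
Commerce}, 220--229.

\refitem Es\"o, P. and Szentes, B. (2017), ``Dynamic contracting: An
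irrelevance theorem,'' \textit{Theoretical Economics} 12, 109--139.

\refitem Evans, L. C. and Gariepy, R. F. (1992), \textit{Measure Theory and
Fine Properties of Functions}, CRC Press.

\refitem Green, J. and Laffont, J.-J. (1977), ``Characterization of
satisfactory mechanisms for the revelation of preferences for public goods,''
\textit{Econometrica} 45, 427--438.

\refitem Heydenreich, B., M\"uller, R., Uetz, M. and Vohra, R. V. (2009),
``Characterization of revenue equivalence,'' \textit{Econometrica} 77,
307--316.

\refitem Holmstr\"om, B. (1979), ``Groves' scheme on restricted domains,''
\textit{Econometrica} 47, 1137--1144.

\refitem Kos, N. and Messner, M. (2013), ``Extremal incentive compatible
transfers,'' \textit{Journal of Economic Theory} 148, 134--164.

\refitem Pavan, A., Segal, I. and Toikka, J. (2014), ``Dynamic mechanism
design: A Myersonian approach,'' \textit{Econometrica} 82, 601--653.

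\refitem Rochet, J.-C. (1987), ``A necessary and sufficient condition for
rationalizability in a quasi-linear context,'' \textit{Journal of Mathematical
Economics} 16, 191--200.

\refitem Yoon, K. (2020), ``The uniqueness of dynamic Groves mechanisms on
restricted domains,'' arXiv:2006.14190. Published in \textit{Korean Economic
Review} 37 (2021), 263--285.

\end{document}
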